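\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{definition}{\textbf{Definition}}[section]
\newtheorem{lemma}{\textbf{Lemma}}[section]
\newtheorem{proposition}{\textbf{Proposition}}[section]
\newtheorem{assumption}{\textbf{Assumption}}[section]
\newtheorem{remark}{\textbf{Remark}}[section]
\newtheorem{algo}{\textbf{Algorithm}}[section]

\title{\LARGE \bf A Short Analysis of Intermittent Connectivity
Maintenance on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the algorithm of Aragues, Dimarogonas, Guallar and Sagues, in which
$n$ robots with different speeds and communication radii shuttle along a cycle
and adjust their regions when they meet. We give short, self--contained proofs
of its three main theorems. Suppose that both orientations are present at the
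start, and that the communication zones are initially non--overlapping and too
short to cover the cycle. A maximum principle then shows that the traversing
times converge to a common value $t_\star$. When the traversing times equal
$t_\star$, as the original performance theorems assume, we trace a waiting
robot backward in time and conclude that robots with the less frequent
orientation soon stop waiting. If there are $n_{bal}$ such robots, this one fact
gives the mean revisiting time $nt_\star/n_{bal}$ and, for $n_{bal}=n/2$, the
synchronization of all meetings.
\end{abstract}

\section{Introduction}

A team of robots that is too small to stay connected can still carry
information between distant task locations, provided that its members meet
regularly \cite{KZ}. Aragues, Dimarogonas, Guallar and Sagues \cite{ADGS}
organize such meetings on a cycle through the task locations, in the spirit of
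beads--on--a--ring methods \cite{SAMB}. Each robot shuttles across its own
region, waits at each end for its neighbor, and renegotiates the boundary with
it. Their main results say that the times needed to traverse the regions
converge to a common value and that, when the robots use this value, the
revisiting times depend only on it and on the numbers of robots with each
orientation.

The proof of the first result, which goes back to \cite{AD}, uses products of
primitive and paracontracting matrices. For the revisiting times, \cite{ADGS}
passes to an equivalent synchronous model, encodes the orientations as a word,
and follows the alternating blocks of this word through five rewriting rules.
A separate max--consensus argument then synchronizes the meetings.

Closely related dynamics are known in other fields. Sampled once per
traversing time, the orientations follow the traffic cellular automaton
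Rule~184, in which jams travel against the traffic \cite{KS,BHK}. Fuk\'s
\cite[Props.~1, 2]{Fuks} traces a pair of adjacent minority symbols back in
time to show that such pairs disappear on a ring. That idea is the closest
precedent for our argument. The automaton, however, forgets when each meeting
occurs between two samples, and both synchronization and exact revisiting
times depend on this information.

Timed event graphs retain the timing. Their max--plus spectral theory gives
long--run rates and eventual periodicity \cite{BCOQ}; see \cite{Farhi} for a
recent application to ring roads. Rates of the kind found in \cite{ADGS} are
also familiar for self--timed rings \cite{GS,Williams} and for scheduling by
edge reversal \cite{BG}. We take the language of tokens from this literature,
but use none of its theorems.

We work directly in continuous time, and trace back the state of
\emph{waiting}. A robot waits at its left boundary only if its left neighbor
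did so one traversing time earlier. If left--facing robots are not a majority,
a long chain of such waits would force a token to go around the cycle too
fast. This replaces the synchronous model, the rewriting rules and the
max--consensus argument together. For the boundaries, we view the update as
asynchronous relaxation in the sense of Chazan and Miranker \cite{CM}, and
apply the usual discrete maximum principle.

Under the assumptions of \cite{ADGS}, recalled below, this paper provides:
$(i)$ an elementary proof of convergence to common traversing times, including
the initial discovery phase, whose analysis \cite{ADGS} omits;
$(ii)$ a single argument for both performance theorems, which like the
originals assume exactly equal traversing times; and
$(iii)$ in that setting, a transient of at most $n_{bal}-1$ traversing times,
where $n_{bal}$ counts the robots with the less frequent orientation. The
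argument of \cite{ADGS} needs up to $n/2$ more to synchronize a balanced team.
No external result is used in the proofs.

\section{Notation and Problem Description}
\label{sec_notation}

The cycle is the interval $[0,L]$ with its ends identified. Robot
$i\in\{1,\dots,n\}$ has a speed $v_i>0$, a radius $r_i\geq0$, a position
$p_i(t)$ and an orientation $o_i(t)\in\{+1,-1\}$. We call it \emph{positive} or
\emph{negative} according to its orientation. It either moves with velocity
$o_iv_i$ or waits. Its \emph{zone} is $[p_i-r_i,p_i+r_i]$. As in \cite{ADGS},
the zones are too short to cover the cycle: $2\sum_i r_i<L$.

Boundary $i$ separates robots $i$ and $i+1$ and has position $y_i(t)$. Labels
of robots and boundaries are read modulo $n$, and boundary $n$ has the two
coordinates $y_0=0$ and $y_n=L$. The \emph{region} of robot $i$ is
$[y_{i-1},y_i]$. Its length and its \emph{traversing time} are
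\begin{align}
d_i=y_i-y_{i-1},\qquad e_i=(d_i-2r_i)/v_i .
\label{eq_de}
\end{align}
The goal values, for which all traversing times equal $t_\star>0$, are
\begin{align}
t_\star=\frac{L-2\sum_j r_j}{\sum_j v_j},\quad
d_i^\star=v_it_\star+2r_i,\quad
y_i^\star=\sum_{j\leq i}d_j^\star .
\label{eq_goal}
\end{align}

\begin{definition}[Revisiting time]
A \emph{revisiting time} $t_{\mathrm{rev}}$ is the time between two
consecutive arrivals of a robot at the same point with the same orientation.
\end{definition}

\section{The Intermittent Connectivity Algorithm}
\label{sec_method}

\begin{assumption}[Initial state]
\label{ass_init}
$(A1)$ Boundary $n$ is fixed, and the other boundaries are initially undefined.
$(A2)$ Both orientations occur at time $0$.
$(A3)$ The robots start in $[0,L]$, in the order of their labels, with
non--overlapping zones.
\end{assumption}

Robot $i$ \emph{faces} boundary $i$ when it is positive, and boundary $i-1$
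when it is negative. The two phases of the method in \cite{ADGS} can be stated
together as follows.

\begin{algo}[Contacts, Arrivals and Meetings]
\label{algo}
\mbox{}

\noindent\emph{Contact}: If $y_i$ is undefined and
$p_i+r_i=p_{i+1}-r_{i+1}$, then $y_i$ is set to this value.

\noindent\emph{Arrival}: Robot $i$ moves until the boundary it faces is defined
and has been reached, that is, $p_i+r_i\geq y_i$ if it is positive, or
$p_i-r_i\leq y_{i-1}$ if it is negative. It then waits.

\noindent\emph{Meeting}: As soon as robots $i$ and $i+1$ both face boundary $i$
and have reached it, they reverse their orientations. If $i<n$, they also set
\begin{align}
y_i\leftarrow
\frac{v_{i+1}(y_{i-1}+2r_i)+v_i(y_{i+1}-2r_{i+1})}{v_i+v_{i+1}} .
\label{eq_update}
\end{align}
This update may be skipped at the first meeting at a boundary, and it is
skipped if $y_{i-1}$ or $y_{i+1}$ is undefined.
\end{algo}

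A \emph{discovery} in \cite{ADGS} is a contact followed at once by a meeting.
A \emph{catch} is a contact between equally oriented robots, after which the
rear one waits. Simultaneous events are processed in any order, and the state
at time $t$ means the state after all events at time $t$.

A meeting turns the orientations $(+,-)$ into $(-,+)$, so the numbers $n_+$ and
$n_-$ of positive and negative robots are constant. The meetings of a robot
alternate between its two boundaries. In particular, \eqref{eq_update} is
applied from the second meeting at boundary $i<n$ onward. The value it assigns
to $y_i$ is the unique one that makes $e_i=e_{i+1}$.

\begin{remark}[On the arrival test]
In \cite{ADGS}, arrival is tested with equalities. The two tests differ only if
a robot comes to face a boundary that its zone has already crossed, a case for
which \cite{ADGS} has no rule. This case does not arise when the initial zones
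lie in $[0,L]$. Indeed, neither boundary of robot $i$ moves until both are
defined, so at that moment its zone lies between them and $e_i\geq0$. An
update replaces $e_i$ and $e_{i+1}$ by a weighted mean of the two, so they stay
nonnegative. Hence a robot turning at one boundary has not crossed the other,
which cannot move before the robot gets there.
\end{remark}

\section{Main Results}
\label{sec_results}

The three theorems below are those of \cite[Sec.~IV]{ADGS}, with the transient
made explicit. Sections~\ref{sec_conv} and~\ref{sec_perf} state the four
auxiliary results on which they rest.

\begin{theorem}[Common traversing times]
\label{th_conv}
Under Assumption~\ref{ass_init}, Algorithm~\ref{algo} gives
$e_i(t)\to t_\star$, $d_i(t)\to d_i^\star$ and $y_i(t)\to y_i^\star$ as
$t\to\infty$, for every $i$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_ths}.
\end{IEEEproof}

\begin{definition}[Balanced orientations]
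Let $n_{bal}=\min\{n_+,n_-\}$. The orientations are \emph{balanced} if
$n_{bal}=n/2$, and \emph{unbalanced} otherwise.
\end{definition}

\begin{assumption}[Exact traversing times]
\label{ass_exact}
From some time $t_0$ on, $e_i(t)=t_\star$ for every $i$, and the zone of each
robot lies in its region.
\end{assumption}

The first condition is the hypothesis of the performance theorems in
\cite{ADGS}. The second only concerns the choice of $t_0$: once the boundaries
are fixed, it holds as soon as each robot has traveled from one of its
boundaries to the other. Put
\begin{align*}
t_1=t_0+(n_{bal}-1)t_\star .
\end{align*}
A \emph{round} is any half--open time interval of length $t_\star$; the rounds
of \cite{ADGS} are those that start at $t_0+kt_\star$. The revisiting times
below refer to traversals that begin after $t_1$.

\begin{theorem}[Balanced performance]
\label{th_bal}
Let Assumptions~\ref{ass_init} and~\ref{ass_exact} hold, with balanced
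orientations. After $t_1$, the meetings occur at instants spaced $t_\star$
apart, and at each of them the $n$ robots hold $n/2$ simultaneous meetings.
Every revisiting time is
\begin{align*}
t_{\mathrm{rev}}=2t_\star .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_ths}.
\end{IEEEproof}

\begin{theorem}[Unbalanced performance]
\label{th_unbal}
Let Assumptions~\ref{ass_init} and~\ref{ass_exact} hold, with unbalanced
orientations. Every round contained in $(t_1,\infty)$ has exactly $n_{bal}$
meetings, which involve $2n_{bal}$ different robots. Any $n$ consecutive such
rounds have exactly $n_{bal}$ meetings at each boundary. The mean of any
$n_{bal}$ consecutive revisiting times of a point is
\begin{align*}
t_{\mathrm{rev}}=nt_\star/n_{bal}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app_ths}.
\end{IEEEproof}

\section{Convergence of the Boundaries}
\label{sec_conv}

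This section uses only Assumption~\ref{ass_init}. We first rule out deadlock.
The idea is that of \cite{AD,ADGS}, applied here from time $0$.

\begin{lemma}[No deadlock]
\label{lem_live}
There are infinitely many meetings at every boundary.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_conv}.
\end{IEEEproof}

We then follow the errors of the boundaries, instead of the traversing times.
An update replaces one error by an average of its two neighbors, and the
errors at $0$ and $L$ vanish.

\begin{proposition}[Maximum principle]
\label{prop_conv}
Along the sequence of meetings, $y_i\to y_i^\star$ for every $i$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_conv}.
\end{IEEEproof}

\section{Performance for Common Traversing Times}
\label{sec_perf}

Now let Assumption~\ref{ass_exact} hold as well, and choose the origin and unit
of time so that $t_0=0$ and $t_\star=1$. Write $m=n_{bal}$, so that
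$t_1=m-1$. Reflecting the cycle exchanges the two orientations, so we may
suppose that
\begin{align*}
1\leq m=n_-\leq n/2 .
\end{align*}

A \emph{trip}, from a meeting to the arrival at the opposite boundary, lasts
exactly $1$. Thus the meetings of a robot are at least $1$ apart. Also, a robot
is never more than time $1$ away from the boundary it faces. Therefore, for
$t\geq1$,
\begin{align}
\text{a robot waits at } t \iff \text{it has no meeting in } (t-1,t].
\label{eq_wait}
\end{align}

\begin{lemma}[Origin of a wait]
\label{lem_back}
Suppose that robot $i$ is negative and waiting at a time $t\geq1$. Then:
$(i)$ robots $i-1$ and $i$ are both negative at time $t-1$;
$(ii)$ if $t\geq2$, robot $i-1$ is waiting at time $t-1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app_perf}.
\end{IEEEproof}

Give each negative robot a \emph{token}. At a meeting at boundary $i$, robot
$i+1$ hands its token to robot $i$. A token always passes to a neighbor that
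has none, so the $m$ tokens keep their cyclic order. Number them modulo $m$ in
the direction of increasing robot labels. Whenever robots $i-1$ and $i$ are
both negative, they then hold tokens $j-1$ and $j$, for some $j$.

Each use of Lemma~\ref{lem_back} leads from a token to the previous one, so
$m$ uses lead back to the same token. This is the key to the following result.

\begin{proposition}[The minority stops waiting]
\label{prop_free}
No negative robot waits at any time $t\geq m$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app_perf}.
\end{IEEEproof}

The tokens therefore end up circulating at one boundary per unit of time, and
Theorems~\ref{th_bal} and~\ref{th_unbal} follow by counting.

\section{Conclusions}

The three main theorems of \cite{ADGS} follow from two observations. Boundary
errors obey a maximum principle. With exactly equal traversing times, every
wait of a minority robot can be traced back to the first $n_{bal}$ rounds, and
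none outlasts them. The second observation determines the meeting times
themselves, so synchronization needs no separate consensus argument.

\appendices

\section{Proofs of Lemma~\ref{lem_live} and Proposition~\ref{prop_conv}}
\label{app_conv}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_live}]
Each robot alternates between its boundaries, so the numbers of meetings at
consecutive boundaries differ by at most one. It thus suffices to show that
there is always a next meeting.

Suppose that from some moment on there is none. The orientations are then
constant and both occur, so some positive robot $i$ is followed by a negative
robot $i+1$. While $y_i$ is undefined, both move toward each other, so a
contact defines it. Once defined, $y_i$ stays fixed. Both robots reach it and
meet, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop_conv}]
By Lemma~\ref{lem_live}, we may start after the first meeting at every
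boundary. Let $z_i=y_i-y_i^\star$, so that $z_0=z_n=0$. The goal values are
fixed by \eqref{eq_update}, since they satisfy $e_i=e_{i+1}$. Hence the update
reads
\begin{align*}
z_i\leftarrow\lambda_iz_{i-1}+(1-\lambda_i)z_{i+1},\quad
\lambda_i=\frac{v_{i+1}}{v_i+v_{i+1}}\in(0,1).
\end{align*}
So $\max_i|z_i|$ never increases, and $Z_i=\limsup|z_i|$ is finite. For
$0<i<n$, the value $z_i$ is overwritten infinitely often, which gives
\begin{align}
Z_i\leq\lambda_iZ_{i-1}+(1-\lambda_i)Z_{i+1}.
\label{eq_max}
\end{align}
Suppose that $\max_iZ_i>0$, and take the least $i$ attaining the maximum. Then
$0<i<n$, $Z_{i-1}<Z_i$ and $Z_{i+1}\leq Z_i$, contradicting \eqref{eq_max}.
\end{IEEEproof}

\section{Proofs of Lemma~\ref{lem_back} and Proposition~\ref{prop_free}}
\label{app_perf}

\begin{IEEEproof}[Proof of Lemma~\ref{lem_back}]
$(i)$ By \eqref{eq_wait}, robot $i$ has no meeting in $(t-1,t]$, so it is
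negative at time $t-1$. If robot $i-1$ were positive at that time, its next
meeting would be with robot $i$, hence later than $t$. By \eqref{eq_wait},
both robots would then be waiting at boundary $i-1$ at time $t$. This is
impossible, since they would meet.

$(ii)$ Otherwise, by \eqref{eq_wait}, the latest meeting of robot $i-1$ up to
time $t-1$ took place at some $s>t-2$. It made robot $i-1$ negative, so it made
robot $i$ positive. Robot $i$ stays positive until at least $s+1>t-1$,
contradicting $(i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop_free}]
Suppose that robot $i$ is waiting with token $j$ at a time $t\geq m$. By
\eqref{eq_wait}, a waiting robot has held its token for at least one unit of
time. Applying Lemma~\ref{lem_back} repeatedly, we find for $k=1,\dots,m$ that
robot $i-k$ holds token $j-k$ at time $t-k$, and is waiting then if $k<m$.

For $k=m$, this says that robot $i-m$ holds token $j$ itself at time $t-m$.
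The token leaves that robot strictly later. To be waiting with robot $i$ at
time $t$, it must be carried for a complete trip by each of the $n-m$ robots
\begin{align*}
i-m-1,\quad i-m-2,\quad\dots,\quad i-n\equiv i .
\end{align*}
Hence $n-m<m$, contradicting $m\leq n/2$.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{th_conv}, \ref{th_bal} and~\ref{th_unbal}}
\label{app_ths}

\begin{IEEEproof}[Proof of Theorem~\ref{th_conv}]
By Proposition~\ref{prop_conv} and \eqref{eq_de}, the three limits hold along
the sequence of meetings. After a meeting, robot $i$ needs at least the value
that $e_i$ had just before it to reach its other boundary. This value
eventually exceeds $t_\star/2$. So the meeting times tend to infinity, and the
limits hold as $t\to\infty$.
\end{IEEEproof}

In the remaining proofs we use the conventions of Section~\ref{sec_perf}.

\begin{IEEEproof}[Proof of Theorem~\ref{th_bal}]
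Since $n_+=n_-=m$, Proposition~\ref{prop_free} also applies to the reflected
cycle. Thus no robot waits from time $m$ on. By \eqref{eq_wait}, robot $i$ has
a meeting at some $\tau_i\in(m-1,m]$, and its meeting times after $m-1$ are
exactly $\tau_i,\tau_i+1,\tau_i+2,\dots$. Neighbors share some of these
meetings, so $\tau_i=\tau_{i+1}$ for all $i$. All $n$ robots therefore meet at
the same instants, in $n/2$ pairs. Each robot alternates between two trips of
duration $1$ without waiting, so $t_{\mathrm{rev}}=2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th_unbal}]
Fix a token. Its holder is not waiting at time $m$, so by \eqref{eq_wait} it
received the token at some $\tau\in(m-1,m]$. By Proposition~\ref{prop_free},
the token is handed over after time $m-1$ exactly at the times
$\tau,\tau+1,\tau+2,\dots$, each time at the next boundary to the left.

Every meeting hands over one token. Hence each round in $(m-1,\infty)$ has
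exactly $m$ meetings, one per token. They involve $2m$ different robots,
because a robot meets at most once per round. In $n$ consecutive rounds, each
token crosses each boundary once, so each boundary has $m$ meetings.

Let $s_1<s_2<\cdots$ be the meeting times after $m-1$ at one boundary. The
interval $[s_k,s_k+n)$ contains $m$ of them, and the token handed over at $s_k$
returns at $s_k+n$. Thus $s_{k+m}=s_k+n$. A robot reaches a given point with a
given orientation at a fixed delay after each meeting at the boundary behind
it. So the revisiting times are the differences $s_{k+1}-s_k$ for that
boundary, and any $m$ consecutive ones have mean $n/m$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{KZ}
Y.~Kantaros and M.~M. Zavlanos, ``Distributed intermittent connectivity control
of mobile robot networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~7,
pp.~3109--3121, 2017.

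\bibitem{ADGS}
R.~Aragues, D.~V. Dimarogonas, P.~Guallar, and C.~Sagues, ``Intermittent
connectivity maintenance with heterogeneous robots,'' \emph{IEEE Trans.
Robot.}, vol.~37, no.~1, pp.~225--245, 2021. arXiv:2401.13612.

\bibitem{SAMB}
S.~Susca, P.~Agharkar, S.~Mart\'{\i}nez, and F.~Bullo, ``Synchronization of
beads on a ring by feedback control,'' \emph{SIAM J. Control Optim.}, vol.~52,
no.~2, pp.~914--938, 2014.

\bibitem{AD}
R.~Aragues and D.~V. Dimarogonas, ``Intermittent connectivity maintenance with
heterogeneous robots using a beads-on-a-ring strategy,'' in \emph{Proc.
American Control Conf.}, 2019.

\bibitem{KS}
J.~Krug and H.~Spohn, ``Universality classes for deterministic surface
growth,'' \emph{Phys. Rev. A}, vol.~38, pp.~4271--4283, 1988.

\bibitem{BHK}
O.~Biham, G.~Hertzberg Rabinovich, and E.~Katzav, ``First-passage processes in
a deterministic one-dimensional cellular automaton model of traffic flow,''
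arXiv:2605.19023, 2026.

\bibitem{Fuks}
H.~Fuk\'s, ``Solution of the density classification problem with two cellular
automata rules,'' \emph{Phys. Rev. E}, vol.~55, pp.~R2081--R2084, 1997.

\bibitem{BCOQ}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization
and Linearity}. Wiley, 1992.

\bibitem{Farhi}
N.~Farhi, ``Speed caps and damping against stop-and-go waves on a ring road: a
min-plus algebra approach,'' arXiv:2612.34432, 2026.

\bibitem{GS}
M.~R. Greenstreet and K.~Steiglitz, ``Bubbles can make self-timed pipelines
fast,'' \emph{J. VLSI Signal Process.}, vol.~2, pp.~139--148, 1990.

\bibitem{Williams}
T.~Williams, ``Latency and throughput tradeoffs in self-timed speed-independent
pipelines and rings,'' Stanford University, Tech. Rep. CSL-TR-90-431, 1990.

\bibitem{BG}
V.~C. Barbosa and E.~Gafni, ``Concurrency in heavily loaded
neighborhood-constrained systems,'' \emph{ACM Trans. Program. Lang. Syst.},
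vol.~11, no.~4, pp.~562--584, 1989.

\bibitem{CM}
D.~Chazan and W.~Miranker, ``Chaotic relaxation,'' \emph{Linear Algebra Appl.},
vol.~2, no.~2, pp.~199--222, 1969.

\end{thebibliography}

\end{document}
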